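# Robustness to Unmeasured Variables via Annotators with the Wrong Base Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava, Hashimoto and Liang (2020) obtain robustness to an unmeasured variable $c$ by asking annotators to sample from the training posterior $c\mid x,y$. This requires annotators to know the base rates of a population they have never seen, and the resulting estimator suffers from the dimension of $c$. We remove both obstacles for shifts in the distribution of $c$.

Our annotators know the likelihood ratios of $c$ up to a factor $e^\delta$. Each has its own adversarial prior, within a bounded factor of a pool of candidate values that we can sample. We assume that the pool covers the training prior and that each candidate describes a subpopulation of non-negligible size. For $2^d$ models and a bounded loss, $n$ examples and $m$ questions suffice to minimize the worst-case risk over subpopulations of the pool up to

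$$\tilde O\big(\sqrt{d/n}+(d/m)^{1/4}+\sqrt\delta\big).$$

The space of $c$ is arbitrary, and no embedding, smoothness or identifiability condition is needed. For $m\ge d^3$ and fixed overlap and coverage constants, the rate is minimax optimal up to logarithms among learners that return a model in the class. The protocol uses two-option questions, some asked with the example hidden, and we prove that neither feature can be dropped. The optimal estimator is not known to be efficient. A convex variant has a slower, still dimension-free, rate.

## 1 Introduction

A model can fail after deployment because a variable that nobody recorded has changed in frequency. People can often guess what such a variable might be. Srivastava et al. (2020) turned this ability into a method, UV-DRO. Annotators give a free-text reason $c$ for each labeled example, and the model is trained against shifts in the augmented data. Their guarantee degrades with the distance between the annotations and the training posterior. Can annotations yield the optimal robust model when they do not follow that posterior?

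To see why they usually will not, consider a blurred chest radiograph. An annotator may know that a bedside scanner makes this image four times as likely as a fixed scanner does. If she believes that half of all scans are taken at the bedside, she will give that reason 80% of the time. If the hospital's true rate is 5%, the correct frequency is 17%. She understands the mechanism perfectly, but her annotations are badly biased, and the next annotator has a different bias. Moreover, free text is high dimensional, so even perfect annotations support only nonparametric rates.

We show that knowledge of the mechanism is enough. We study shifts in the distribution of $c$, the kind used in all three experiments of Srivastava et al. We assume overlap, coverage and boundedly wrong priors, as defined in Section 2.

The approach has two parts. First, we ask one annotator to choose between two reasons twice, once with the example hidden and once with it shown. When the answers disagree, the annotator's prior cancels.

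Second, we turn these comparisons into the risk of every model under each sampled reason. The apparent route is to recover the true base rates, but they may not be identified. Instead we build a function of two guesses at the base rates. The row and the column of the correct guess are both nearly constant and equal to the desired risk. A min-max then returns the risk without locating the correct guess.

For exact annotators and small $\varepsilon$, accuracy $\varepsilon$ takes about $d/\varepsilon^2$ examples, as in ordinary supervised learning, and about $d/\varepsilon^4$ questions. Both orders are necessary in the worst case.

## 2 Problem Statement

### 2.1 Shifts over an unmeasured variable

Write $z=(x,y)$. A *reason* $c$ lies in an arbitrary measurable space and determines a density $p_c(z)$. Training examples are i.i.d. from $p=\int p_c\,\pi(dc)$. Neither $\pi$ nor any $p_c$ is known.

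We can sample from a *pool* $\nu$ of candidate reasons, at the cost of one question per draw. For known $\alpha\in(0,1]$ and $\kappa\ge1$, we assume:

- **(A1) Overlap.** $p_c\le p/\alpha$ for every $c$.
- **(A2) Coverage.** $\pi\le\kappa\nu$.

Condition (A1) says that each $p_c$ is a subpopulation of the training data of size at least $\alpha$. It does not limit the number of reasons.

Let $\ell(\theta;z)\in[0,1]$ for $\theta\in\Theta$, where $|\Theta|\le2^d$ and $d\ge1$. Put $L_c(\theta)=\int\ell(\theta;z)p_c(z)\,dz$. For $\beta\in(0,1]$, the worst-case subpopulation risk and its standard dual form are

$$R(\theta)=\sup_{\nu'\le\nu/\beta}\mathbb E_{c\sim\nu'}L_c(\theta)=\min_{\eta\in[0,1]}\Big\{\eta+\frac1\beta\,\mathbb E_{c\sim\nu}(L_c(\theta)-\eta)_+\Big\}.\tag{1}$$

With $K$ groups, uniform $\nu$ and $\beta=1/K$, this is the worst-group risk. In general it bounds the risk under every prior $\nu'\le\pi/(\kappa\beta)$.

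We center (1) on the pool because $\pi$ need not be identified. For example, if $p_2=(p_1+p_3)/2$, moving mass from reason 2 equally to reasons 1 and 3 changes nothing observable.

### 2.2 Annotators with their own priors

Fix a known $\delta\in[0,1/10]$.

- **(A3) Annotators.** Each annotator has a prior with positive density $q$ relative to $\nu$, where $\sup q\le\kappa\inf q$. It also has likelihoods $\tilde p_c$ satisfying $e^{-\delta/2}p_c\le\tilde p_c\le e^{\delta/2}p_c$. It answers by sampling in proportion to the weights below.

| | Blind (no example shown) | Informed ($z$ shown) |
|---|---|---|
| Open: name a reason | $q(c)\,\nu(dc)$ | $q(c)\tilde p_c(z)\,\nu(dc)$ |
| Menu: pick one of two given reasons | $q(c)$ | $q(c)\tilde p_c(z)$ |

Only points with $p(z)>0$ may be shown. If all informed weights vanish, the blind weights are used. The two slots of a menu count as distinct even if they hold the same reason.

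Each annotator answers at most two questions, with independent randomness. An adversary may choose its $(q,\tilde p)$ using everything the learner has drawn or heard so far.

The ideal annotator of UV-DRO has prior $\pi$, has $\delta=0$, and answers open informed questions. Such answers can supply our pool even when the prior is wrong. For a common prior $\mu\ge\pi/\kappa_0$ and $\delta=0$, put $p_\mu=\int p_c\,\mu(dc)$. The answer on a random training example has density $\int p_c\,p/p_\mu\in[\alpha,\kappa_0]$ relative to $\mu$. With this pool, (A2) and (A3) hold for $\kappa=\kappa_0/\alpha$.

### 2.3 Main result

Throughout, $m\ge2$, and $\tilde O$ hides a universal constant times fixed powers of $1/\alpha$, $1/\beta$, $\kappa$ and $\log m$.

**Theorem 1.** *Under (A1)–(A3), there is a learner that uses at most $n$ examples and $m$ questions and returns $\hat\theta\in\Theta$ with*

$$\mathbb E\,R(\hat\theta)-\min_{\theta\in\Theta} R(\theta)=\tilde O\Big(\sqrt{d/n}+(d/m)^{1/4}+\sqrt\delta\Big).$$

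The bound does not depend on the number or dimension of the reasons, or on how well they can be told apart. Wrong base rates leave no asymptotic error. All proofs are in the appendix.

## 3 Estimation and Optimization

Draw $c_1,\dots,c_N$ from the pool. On $\mathbb R^N$, use the inner product $\langle u,v\rangle=\frac1N\sum_ju_jv_j$ and its norm $\|\cdot\|$. Define the unknown quantities

$$\rho_j(z)=\frac{p_{c_j}(z)}{p(z)},\qquad w_j=\frac{d\pi}{d\nu}(c_j).$$

By (A2), $w$ lies in $\mathcal U=[0,\kappa]^N$.

In round $t=1,\dots,n$, we draw $z_t$ and ask questions about it. Let $\mathcal H_t$ be the history through round $t$, with $c_1,\dots,c_N$ included in $\mathcal H_0$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$.

**Proposition 1.** *Assume (A1)–(A3) and $nN\le m$, and let $\Gamma=\lceil14\alpha^{-1}\log m\rceil$. Round $t$ of the protocol in Section 4 produces an observed vector $G_t\in[0,\Gamma]^N$ and an unobserved, $\mathcal H_t$-measurable scalar $W_t\in[\alpha,5]$. For some $\Delta=\tilde O(\delta+m^{-2})$ and all $j$,*

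$$\big|\mathbb E[G_{tj}/W_t\mid\mathcal H_{t-1},z_t]-\rho_j(z_t)\big|\le\Delta,\tag{2}$$

$$\mathbb E\big(\langle w,G_t\rangle-W_t\big)^2=\tilde O(1/N+\delta^2).\tag{3}$$

*With probability at least $1-1/m$, the protocol asks at most $BnN$ questions, where $B=\tilde O(1)$.*

Thus the crowd provides importance weights up to an unknown scale $W_t$ for each example. Fix $j$ and a function $f$ with values in $[0,1]$, and set $g_t=G_{tj}f(z_t)$. If we knew the scales, the average of $g_t/W_t$ would estimate $\int fp_{c_j}$.

**A min-max estimator.** Let $\psi(s)=1/s$ on $[\alpha,5]$, continued to $\mathbb R$ by its tangent lines at the endpoints. Define

$$D(r,s)=-\int_0^1\psi'\big(r+\lambda(s-r)\big)\,d\lambda,\qquad\text{so that}\qquad\psi(r)-\psi(s)=D(r,s)(s-r).\tag{4}$$

The function $D$ is symmetric, takes values in $[1/25,\alpha^{-2}]$, and is $2\alpha^{-3}$-Lipschitz in each argument.

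For $u\in\mathbb R^N$, write $u(t)=\langle u,G_t\rangle$. Given two guesses $u,v$ for $w$, set $D_t=D(u(t),v(t))$ and compute

$$a_1=0,\qquad h_t=\langle a_t,G_t\rangle,\qquad a_{t+1}=a_t+\gamma D_t(g_t-h_t)G_t,\tag{5}$$

with step size $\gamma=\alpha^2/(\Gamma^2(1+n\delta))$. Then define

$$T(u,v)=\frac1n\sum_{t=1}^n\Big[\langle a_t,\mathbf 1\rangle+(g_t-h_t)\,\psi(u(t))\Big],\qquad\hat L_j(f)=\min_{u\in\mathcal U}\max_{v\in\mathcal U}T(u,v),\tag{6}$$

and clip $\hat L_j(f)$ to $[0,1]$.

The estimator works for two reasons. By (2), $h_t/W_t$ has approximately the known mean $\langle a_t,\mathbf 1\rangle$, so $T(w,v)$ is accurate whatever $v$ is. The recursion also makes $T$ nearly symmetric, so $T(u,w)$ is accurate whatever $u$ is.

**A convex estimator.** Problem (6) need not be convex-concave. As an alternative, let $\Psi'=\psi$, and let $\hat u$ maximize the concave function $\frac1n\sum_t\Psi(u(t))-\langle u,\mathbf 1\rangle$ over $\mathcal U$. With $[\cdot]$ denoting clipping to $[\alpha,5]$, set

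$$\check L_j(f)=\frac1n\sum_t\frac{g_t}{[\hat u(t)]}.$$

**Theorem 2.** *Assume (A1)–(A3) and $nN\le m$. For any class $\mathcal F$ of at most $2^d$ functions with values in $[0,1]$,*

$$\mathbb E\max_{j\le N,\ f\in\mathcal F}\Big|\hat L_j(f)-\int fp_{c_j}\Big|=\tilde O\big(\sqrt{d/n}+N^{-1/2}+\sqrt\delta\big).$$

*The same bound holds for $\check L$ with an additional term $\tilde O(n^{-1/4})$.*

The learner of Theorem 1 substitutes $\hat L_j(\ell(\theta;\cdot))$ into the dual form of (1), averages over $j$, and minimizes over $\theta$.

**Shifts in the features.** The test distribution may also reweight $x$ within each reason. For a finite class $\mathcal S$ of functions of $x$ with values in $[0,1]$, let

$$R^{\mathcal S}(\theta)=\min_{\eta\in[0,1]}\Big\{\eta+\frac1\beta\,\mathbb E_{c\sim\nu}\max_{s\in\mathcal S}\int s(x)\big(\ell(\theta;z)-\eta\big)p_c(z)\,dz\Big\}.$$

Allowing every function $s$ would give the UV-DRO objective over $(x,c)$ for the population $\nu(dc)p_c(z)$. The class $\mathcal S$ restricts only the dependence on $x$.

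**Corollary 1.** *Under (A1)–(A3), with $d'=\log_2(2|\Theta||\mathcal S|)$, the risk $R^{\mathcal S}$ can be minimized with expected excess $\tilde O(\sqrt{d'/n}+\sqrt{d'}\,m^{-1/4}+\sqrt\delta)$.*

## 4 Elicitation with Crowdsourcing

The protocol for an example $z$ has three parts.

1. **Duels.** To compare $c$ with $c'$, ask a fresh annotator the blind and the informed question on that menu. If the answers differ, the informed answer wins. Otherwise, repeat with a new annotator.
2. **Anchor.** Draw $k=\lceil 6\kappa\alpha^{-1}\log m\rceil$ fresh reasons from the pool. Let each pair play $\lceil C\log(km)\rceil$ duels, for a large universal constant $C$. The anchor $c_*$ is the reason whose smallest winning frequency is largest.
3. **Counts.** For each $j$ in turn, duel $c_j$ against $c_*$ until $c_j$ loses or has won $\Gamma$ times. Record its number of wins as $G_j$.

For exact annotators, the odds in a duel are $p_c(z):p_{c'}(z)$, whatever their priors. The count $G_j$ therefore estimates $p_{c_j}(z)/p_{c_*}(z)$, and the anchor keeps this ratio bounded. The unobserved scale is $W=[p(z)/p_{c_*}(z)]$.

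Each count is very noisy. The estimator never needs an individual count to be accurate, which is why $\tilde O(nN)$ questions suffice.

## 5 Lower Bounds

**Theorem 3.** *Let $\alpha\le1/2$, $\kappa\ge2$, $\beta\in(0,1]$, and let $d\ge1$ be an integer. Take $x\in\{1,\dots,d\}$, $y\in\{\pm1\}$, $\Theta=\{\pm1\}^d$ and $\ell(\theta;z)=\mathbb 1\{\theta_x\ne y\}$. Over instances satisfying (A1)–(A3), the worst-case expected excess risk of any adaptive, randomized learner with output in $\Theta$ is at least:*

1. *a universal constant times $\min\{1,\sqrt{d/n}\}$, if it uses $n$ examples;*
2. *$\frac1{200}(d/m)^{1/4}$, if it asks at most $m$ blind questions and $m\ge d^3$;*
3. *$\frac1{100}$, if it asks no blind questions;*
4. *$\frac1{100}\sqrt\delta$, however many questions it asks.*

*Parts 2–4 hold even if the learner knows $p$ and has unlimited pool draws and informed questions. Parts 1–3 use exact annotators.*

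Parts 1, 2 and 4 match the three terms of Theorem 1. Part 3 shows that no way of processing explanations of examples can correct unknown base rates in general. Its instance has only two reasons.

Menus are also necessary, even when the annotations are perfect.

**Proposition 2.** *Let $\alpha,\beta\le1/2$, and let $K\ge2(n+3m)^2$ be even. There is a family of instances with $K$ reasons, two models, $\pi=\nu$, and exact annotators with the correct prior, with the following property. Any learner that sees $n$ examples together with their true reasons, and asks $m$ open questions, has worst-case expected excess risk at least $1/32$.*

If the reasons are placed at the vertices of a unit cube, all conditional risks in this family are 1-Lipschitz. Thus measuring $c$ directly can require a sample size exponential in its dimension. Theorem 1 applies to the same instances with no dependence on the dimension.

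## 6 Related Works and Discussion

The closest work is that of Srivastava et al. (2020), which builds on the marginal DRO estimator of Duchi et al. (2023). Both use Lipschitz structure and have dimension-dependent rates, and Duchi et al. prove that such dependence is unavoidable with passive samples. Group DRO (Sagawa et al., 2020) uses observed group labels. Proxy methods for latent shift use rank or completeness conditions (Alabdulmohsin et al., 2023; Tsai et al., 2024), and Rahiminasab et al. (2026) study identification with imperfect proxies.

Correcting a posterior for a changed prior is the label shift problem. Our convex estimator adapts the likelihood method of Saerens et al. (2002), and its weights resemble those of Vardi (1985). The analyses of Garg et al. (2020) and Lecestre (2025) recover the prior over finitely many linearly independent components. Theorem 2 instead estimates expectations under the components, which may be infinitely many and linearly dependent.

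Several ingredients are borrowed:

- Keeping only discordant answers is the device of von Neumann (1951) and of conditional inference in the Rasch (1960) model.
- Sanborn and Griffiths (2007) use human two-option choices to sample. Canonne et al. (2015) use pairwise conditional samples and reference points.
- Recursion (5) is the least mean squares algorithm, whose energy inequality is known (Hassibi et al., 1996).
- Forcing residuals to be orthogonal to a function class is in the spirit of defensive forecasting (Vovk et al., 2005) and minimax balancing (Hirshberg and Wager, 2021).

To our knowledge, the symmetric construction (6) and the resulting minimax rate are new.

**Discussion.** Errors about base rates and errors about mechanisms behave differently. The first kind can be removed by asking more questions, while the second leaves a worst-case error of order $\sqrt\delta$. We have not optimized the dependence on $\alpha$, $\beta$ and $\kappa$, and we do not claim optimality for $m<d^3$ or for Corollary 1. Whether a polynomial-time estimator attains the optimal rate is open. How closely people or language models follow (A3), including the independence of the two answers, is an empirical question that we do not test.

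## A Analysis of the Protocol

We prove Proposition 1. Fix a round and drop its index.

**Duels.** Suppose $p_c(z)+p_{c'}(z)>0$. The probability that an annotator answers $c$ when informed and $c'$ when blind is

$$\frac{q(c)\,q(c')\,\tilde p_c(z)}{\big(q(c)+q(c')\big)\big(q(c)\tilde p_c(z)+q(c')\tilde p_{c'}(z)\big)}.$$

Given a disagreement, the odds in favor of $c$ are therefore $\tilde p_c(z)/\tilde p_{c'}(z)$. This holds for every annotator. Hence, given any past, the odds of the whole duel are within a factor $e^\delta$ of $p_c(z)/p_{c'}(z)$. If both likelihoods vanish, the odds are even.

Each blind answer has probability at least $1/(1+\kappa)$, so each annotator ends the duel with at least that probability. There are $\tilde O(nN)$ duels and pool draws. A Chernoff bound gives the stated number of questions.

**The anchor.** Write $\rho_c=p_c(z)/p(z)$. Since $\rho_c\le1/\alpha$ and $\int\rho_c\,d\pi=1$, we have $\pi(\rho_c\ge1/2)\ge\alpha/2$. By (A2), $\nu(\rho_c\ge1/2)\ge\alpha/(2\kappa)$.

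Changing odds by a factor $e^\delta$ changes a probability by at most $\delta/4\le1/40$. By the choice of $k$ and Azuma's inequality, with probability at least $1-m^{-2}$ both of the following hold:

- The candidate $c^+$ with the largest $\rho$ has $\rho_{c^+}\ge1/2$.
- For all candidates $c,c'$, the winning frequency of $c$ against $c'$ is within $0.1$ of $\rho_c/(\rho_c+\rho_{c'})$, where $0/0=1/2$.

On this event all winning frequencies of $c^+$ are at least $0.4$, so the same is true of $c_*$. Thus $\rho_{c_*}/(\rho_{c_*}+\rho_{c^+})\ge0.3$, and $\rho_{c_*}\ge3/14>1/5$. Call the anchor *good* if $\rho_{c_*}\ge1/5$. For a good anchor, $W=1/\rho_{c_*}$.

**The counts.** If every duel has odds $r$, the truncated count has mean

$$\sum_{i=1}^\Gamma\Big(\frac r{1+r}\Big)^i=r\Big(1-\Big(\frac r{1+r}\Big)^\Gamma\Big).$$

For a good anchor, the conditional odds of each duel lie between $e^{-\delta}\rho_jW$ and $e^\delta\rho_jW\le6/\alpha$. The mean of $G_j$ lies between the corresponding two values of the display. For $r\le6/\alpha$, we have $(r/(1+r))^\Gamma\le e^{-\alpha\Gamma/7}\le m^{-2}$.

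It follows that $e_j=G_j/W-\rho_j$ has conditional mean of size $\tilde O(\delta+m^{-2})$, given everything before the $j$th count. Whether or not the anchor is good, $|e_j|=\tilde O(1)$. Adding the contribution of a bad anchor proves (2).

For (3), write

$$\langle w,G\rangle-W=W\big(\langle w,e\rangle+\langle w,\rho\rangle-1\big).$$

Split each $e_j$ into its conditional mean and a martingale difference. This gives $\mathbb E\langle w,e\rangle^2=\tilde O(1/N+\delta^2+m^{-2})$, and $m^{-2}\le1/N$. Given $z$, the variables $w_j\rho_j(z)$ are i.i.d., have mean 1, and are bounded by $\kappa/\alpha$. So $\mathbb E(\langle w,\rho\rangle-1)^2=\tilde O(1/N)$. ∎

## B Analysis of the Estimators

We use two published inequalities.

**Fact 1** (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^X\big).$$

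**Fact 2** (Bercu and Touati, 2008, Theorem 2.1). Let $Y_t$ be square-integrable martingale differences, and let $V=\sum_t(Y_t^2+\mathbb E_tY_t^2)$. For $r,s>0$,

$$\Pr\Big(\Big|\sum_tY_t\Big|\ge r,\ V\le s\Big)\le2e^{-r^2/(2s)}.$$

### B.1 Stability of the recursion

A *run* is a sequence obeying (5) with an arbitrary input $g\in\mathbb R^n$ and arbitrary weights $D_t\in[1/25,\alpha^{-2}]$. The input and weights may depend on all the data. Write $|g|^2=\sum_tg_t^2$. For fixed $a\in\mathbb R^N$, define the quadratic form $Q_t(a)=\mathbb E_t\langle a,G_t\rangle^2$.

**Lemma 1.** *Every run satisfies*

$$\gamma^{-1}\max_{t\le n+1}\|a_t\|^2+\sum_th_t^2=\tilde O(|g|^2).$$

*On an event $\mathcal E$ of probability at least $1-1/m$, all runs simultaneously satisfy $\sum_tQ_t(a_t)=\tilde O(|g|^2)$.*

*Proof.* Since $\gamma D_t\|G_t\|^2\le1$,

$$\|a_{t+1}\|^2-\|a_t\|^2\le\gamma D_t\big[2(g_t-h_t)h_t+(g_t-h_t)^2\big]=\gamma D_t(g_t^2-h_t^2).\tag{7}$$

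Summing proves the first claim.

For the second claim, first take unit weights and an input $e\in\mathbb R^n$. Then $a_t=A_te$ for a linear map $A_t$ determined by $G_1,\dots,G_{t-1}$. Define $r_t\in\mathbb R^n$ by $r_t^\top e=\langle A_te,G_t\rangle$, and put $X_t=r_tr_t^\top$. By (7), $\sum_t(r_t^\top e)^2\le|e|^2$ for every $e$. Hence $\sum_tX_t\preceq I$.

In particular $0\preceq X_t\preceq I$, so $e^{-X_t}\preceq I-X_t/2$. Therefore

$$\log\mathbb E_te^{-X_t}\preceq\mathbb E_te^{-X_t}-I\preceq-\tfrac12\mathbb E_tX_t.$$

By Fact 1 and monotonicity of the trace exponential, $\operatorname{tr}\exp\sum_{s\le t}(\frac12\mathbb E_sX_s-X_s)$ is a supermartingale starting at $n$. Markov's inequality shows that, with probability at least $1-1/m$,

$$\sum_t\mathbb E_tX_t\preceq2\big(1+\log(nm)\big)I.$$

Call this event $\mathcal E$. On it, $\sum_tQ_t(A_te)=\tilde O(|e|^2)$ for all $e$ at once.

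Finally, any run has the same iterates as the unit-weight run with input $e_t=h_t+D_t(g_t-h_t)$. The first claim gives $|e|^2=\tilde O(|g|^2)$. ∎

### B.2 A uniform martingale bound

Let $\xi_t=G_t/W_t-\mathbb E_t[G_t/W_t]$. Fix $(j,f)$. For $v\in\mathbb R^N$, let $a_t^v$ be the run with input $g_t=G_{tj}f(z_t)$ and weights $D(w(t),v(t))$. Put $Z(v)=\sum_t\langle a_t^v,\xi_t\rangle$.

**Lemma 2.** *With probability at least $1-2/m$, we have $|Z(v)|=\tilde O(\sqrt{nd})$ for all $j\le N$, $f\in\mathcal F$ and $v\in\mathcal U$.*

*Proof.* We bound variations, build nets, and then chain.

*Variations.* Since $W_t\ge\alpha$, every fixed $a$ satisfies

$$\langle a,\xi_t\rangle^2+\mathbb E_t\langle a,\xi_t\rangle^2\le3\alpha^{-2}\big(\langle a,G_t\rangle^2+Q_t(a)\big).$$

The *variation* of a run is the sum over $t$ of the left side evaluated at $a=a_t$. By Lemma 1, on $\mathcal E$ it is $\tilde O(|g|^2)$. In particular, $a^v$ has variation $\tilde O(n)$.

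Let $\operatorname{dist}(v,v')=\max_t|v(t)-v'(t)|$. Write $D_t,h_t$ for the run at $v$, and $D_t',h_t'$ for the run at $v'$. Subtracting the recursions shows that $a^v-a^{v'}$ is itself a run, with weights $D_t$ and input

$$\bar g_t=\frac{(D_t-D_t')(g_t-h_t')}{D_t}.$$

By the Lipschitz property of $D$ and Lemma 1, on $\mathcal E$ its variation is

$$\tilde O\big(n\operatorname{dist}(v,v')^2\big).\tag{8}$$

*Nets.* We use Maurey's sampling argument. Let $\mathcal V$ consist of zero and the $N$ coordinate vectors multiplied by $\kappa N$. Every $v\in\mathcal U$ is the mean of a random element of $\mathcal V$. Every element of $\mathcal V$ has inner product in $[0,\kappa\Gamma]$ with each $G_t$.

By Hoeffding's inequality and a union bound over $t$, an average of $s_i=\tilde O(4^i)$ independent copies is within distance $2^{-i}$ of $v$ with positive probability. Let $\mathcal N_i$ be the set of all averages of $s_i$ elements of $\mathcal V$. This set does not depend on the data, and $\log|\mathcal N_i|\le s_i\log(N+1)=\tilde O(4^i)$. For every realization of the data, each $v\in\mathcal U$ has a point $v^i\in\mathcal N_i$ with $\operatorname{dist}(v,v^i)\le2^{-i}$.

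*Chaining.* For deterministic $v$, the vector $a_t^v$ is $\mathcal H_{t-1}$-measurable. So Fact 2 applies to $Z(v)$ and to $Z(v)-Z(v')$ at net points.

Let $J=\lceil\log_2n\rceil$. At each level $1\le i\le J$, apply Fact 2 to all $(j,f)$ and all pairs in $\mathcal N_i\times\mathcal N_{i-1}$. Take $s=\tilde O(n4^{-i})$ to be the bound (8) at distance $3\cdot2^{-i}$. The logarithm of the number of cases is $\tilde O(4^i+d)$.

A union bound shows that, outside an event of probability $1/(m(J+1))$, every pair with variation at most $s$ satisfies

$$|Z(v)-Z(v')|=\tilde O\Big(\sqrt{n4^{-i}(4^i+d)}\Big)=\tilde O(\sqrt{nd}).$$

On $\mathcal E$, this covers every pair $(v^i,v^{i-1})$. The same argument with $s=\tilde O(n)$ gives $|Z(v^0)|=\tilde O(\sqrt{nd})$.

Finally, Cauchy–Schwarz and (8) give $|Z(v)-Z(v^J)|=\tilde O(n2^{-J})=\tilde O(1)$. Summing over the $J+1=\tilde O(1)$ levels proves the lemma. ∎

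### B.3 Proof of Theorem 2

Write $L=\int fp_{c_j}$ and $S^2=\frac1n\sum_t(w(t)-W_t)^2$. By (3), $\mathbb ES=\tilde O(N^{-1/2}+\delta)$. By (2),

$$\big|\mathbb E_t[g_t/W_t]-L\big|\le\Delta,\qquad\big\|\mathbb E_t[G_t/W_t]-\mathbf 1\big\|\le\Delta.\tag{9}$$

Azuma's inequality shows that, with probability at least $1-1/m$, all $(j,f)$ satisfy

$$\Big|\frac1n\sum_t\frac{g_t}{W_t}-L\Big|=\tilde O\big(\sqrt{d/n}+\Delta\big).\tag{10}$$

Work on this event and the event of Lemma 2. Both estimators are bounded by $\tilde O(1)$, so the complement contributes $\tilde O(1/m)$ to the expected error.

**The row of $w$.** Since $\psi(W_t)=1/W_t$,

$$T(w,v)=\frac1n\sum_t\frac{g_t}{W_t}-\frac1n\sum_t\Big\langle a_t,\frac{G_t}{W_t}-\mathbf 1\Big\rangle+\frac1n\sum_t(g_t-h_t)\big(\psi(w(t))-\psi(W_t)\big).$$

The first term is controlled by (10). The third has size $\tilde O(S)$ by Cauchy–Schwarz and Lemma 1. By (9) and Lemmas 1 and 2, the second has size at most

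$$\frac{|Z(v)|}n+\Delta\max_t\|a_t\|=\tilde O\big(\sqrt{d/n}+\Delta\sqrt{\gamma n}\big).$$

Since $\gamma n\le\min\{n,1/\delta\}$, we have $\Delta\sqrt{\gamma n}=\tilde O(\sqrt\delta+n^{-1/2})$. Therefore

$$\sup_{v\in\mathcal U}|T(w,v)-L|=\tilde O\big(\sqrt{d/n}+\sqrt\delta+S\big).\tag{11}$$

**Symmetry.** The pairs $(u,v)$ and $(v,u)$ produce the same run. By (4) and (5),

$$T(u,v)-T(v,u)=\frac1n\sum_t(g_t-h_t)D_t\langle v-u,G_t\rangle=\frac{\langle v-u,a_{n+1}\rangle}{\gamma n}.$$

For $u,v\in\mathcal U$ we have $\|v-u\|\le\kappa$. By Lemma 1, the right side has size $\tilde O((\gamma n)^{-1/2})=\tilde O(n^{-1/2}+\sqrt\delta)$. Hence the bound (11) also holds for $\sup_{u\in\mathcal U}|T(u,w)-L|$.

Because $w\in\mathcal U$,

$$\min_uT(u,w)\le\min_u\max_vT(u,v)\le\max_vT(w,v).$$

These bounds are uniform in $(j,f)$. Taking expectations proves the claim for $\hat L$.

**The convex estimator.** Let $\zeta=\frac1n\sum_tG_t/W_t-\mathbf 1$. By (9) and orthogonality of martingale differences, $\mathbb E\|\zeta\|=\tilde O(n^{-1/2}+\Delta)$.

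First-order optimality gives $\langle w-\hat u,\frac1n\sum_t\psi(\hat u(t))G_t-\mathbf 1\rangle\le0$. Therefore

$$\frac1n\sum_t\big(w(t)-\hat u(t)\big)\big(\psi(\hat u(t))-\psi(W_t)\big)\le\kappa\|\zeta\|.$$

Put $U^2=\frac1n\sum_t(\hat u(t)-W_t)^2$. By (4) and Cauchy–Schwarz, the left side is at least $U^2/25-\alpha^{-2}SU$. So $U=\tilde O(S+\|\zeta\|^{1/2})$.

Finally, $|\check L_j(f)-\frac1n\sum_tg_t/W_t|\le\Gamma\alpha^{-2}U$. Combining this with (10) and taking expectations proves the claim for $\check L$. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

Let $R_N$ be (1) with $\nu$ replaced by the empirical law of $c_1,\dots,c_N$. We have

$$L_{c_j}(\theta)-\eta=\mathbb E_{z\sim p}\big[\rho_j(z)(\ell(\theta;z)-\eta)\big],$$

where $|\ell-\eta|\le1$ and $\|\rho_j\|_{L_2(p)}^2\le1/\alpha$. Let $\epsilon_j$ be independent random signs. Symmetrization, contraction and Cauchy–Schwarz give

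$$\mathbb E\max_\theta|R_N(\theta)-R(\theta)|\le\frac4\beta\,\mathbb E\Big\|\frac1N\sum_j\epsilon_j\rho_j\Big\|_{L_2(p)}\le\frac4{\beta\sqrt{\alpha N}}.$$

This bound has no factor of $d$. Together with Theorem 2, it shows that the learner run on $n'$ examples has expected excess risk $\tilde O(\sqrt{d/n'}+N^{-1/2}+\sqrt\delta)$.

Let $m'=\lfloor m/B\rfloor$, taking $B\ge1$. If $m'<d$, the claimed bound is trivial. Otherwise choose

$$n'=\min\big\{n,\lfloor\sqrt{dm'}\rfloor\big\},\qquad N=\lfloor\sqrt{m'/d}\rfloor.$$

Then $Bn'N\le m$. If the protocol is about to exceed $m$ questions, stop and return any model. This happens with probability at most $1/m$, and Theorem 1 follows.

For Corollary 1, the bound is trivial if $m'=0$. Otherwise take $N=\lfloor\sqrt{m'}\rfloor$ and $n'=\min\{n,N\}$. Apply Theorem 2 to all functions $s(x)\ell(\theta;z)$ and $s(x)$. By Hoeffding's inequality over $\Theta$ and a $1/N$-grid for $\eta$, replacing $\nu$ by its empirical law costs $\tilde O(\sqrt{d'/N})$. Adding the two errors gives the claim. ∎

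## C Lower Bound Proofs

### C.1 Proof of Theorem 3

For part 1, take a single reason and distributions with full support. Questions then carry no information, and $R$ is the ordinary classification risk. Agnostic learning of a class of VC dimension $d$ has minimax excess risk at least a universal constant times $\min\{1,\sqrt{d/n}\}$ (Anthony and Bartlett, 1999, Theorem 5.2, whose hard distributions have full support).

**The instances.** For the other parts, fix $k\le d$ and $\sigma\le1/10$. Let $p$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$, and let $\nu$ be uniform on $\{\pm1\}^k$. Put

$$b=\frac1{2k}\,\mathbb E_\nu\Big|\sum_ic_i\Big|\in\Big[\frac1{4\sqrt k},\frac1{2\sqrt k}\Big],$$

where the bounds follow from Khintchine's inequality. For $\tau\in\{\pm1\}^k$, define

$$q_\tau(c)=1-\frac{\sigma^2b}k\,c\cdot\tau,\qquad u_\tau(c)=1+\tfrac12\operatorname{sgn}(c\cdot\tau),$$

with $\operatorname{sgn}0=0$. Instance $\tau$ is

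$$p_c(x,y)=\frac{(1+\sigma yc_x)(1-\sigma by\tau_x)}{2k\,q_\tau(c)},\qquad\frac{d\pi}{d\nu}=\frac{u_\tau q_\tau}{1-\sigma^2b^2}.$$

Summing over $(x,y)$ shows that each $p_c$ is a probability distribution. By symmetry, $\mathbb E_\nu u_\tau=1$ and $\mathbb E_\nu[u_\tau c_i]=b\tau_i$. Therefore

$$\int p_c(x,y)\,\pi(dc)=\frac{(1+\sigma by\tau_x)(1-\sigma by\tau_x)}{2k(1-\sigma^2b^2)}=\frac1{2k}.$$

So $\pi$ is a probability measure, and the training distribution is $p$ for every $\tau$. We also have $q_\tau\in[0.99,1.01]$, $p_c\le2p$ and $\pi\le2\nu$.

Give every annotator the prior density $q_\tau$ and exact likelihoods. Then (A1)–(A3) hold. As a function of $c$, the informed weight $q_\tau(c)p_c(z)$ is proportional to $1+\sigma yc_x$. Hence only blind answers depend on $\tau$.

**The risks.** Direct summation gives

$$L_c(\theta)=\frac12-\frac{\sigma\,\theta\cdot(c-b\tau)}{2k\,q_\tau(c)}.$$

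Replacing $q_\tau$ by 1 changes this by at most $\frac\sigma2(1+b)\frac{\sigma^2b}{0.99}\le\sigma^3b$. The law of $\theta\cdot c$ under $\nu$ is the same for all $\theta$. The functional (1) depends only on the law of $L_c$, is monotone, and commutes with adding constants. So, for a constant $r_0$,

$$\Big|R(\theta)-r_0-\frac{\sigma b}{2k}\,\theta\cdot\tau\Big|\le\sigma^3b.$$

Comparing with the model $-\tau$ gives

$$R(\theta)-\min R\ge\frac{\sigma b}k\,\#\{i\le k:\theta_i=\tau_i\}-2\sigma^3b.$$

Suppose that the learner's transcripts are within total variation $1/2$ whenever $\tau$ and $\tau'$ differ in one coordinate. For uniform $\tau$, each event $\hat\theta_i=\tau_i$ then has probability at least $1/4$, as in Assouad's method. The average excess risk is at least

$$\sigma b\big(\tfrac14-2\sigma^2\big)\ge\frac{\sigma b}5.\tag{12}$$

**Part 2.** Take $k=d$ and $\sigma=\frac1{10}(d^3/m)^{1/4}$. Neighboring instances satisfy $|q_\tau-q_{\tau'}|\le\sigma^2d^{-3/2}$ pointwise. An open blind answer therefore has $\chi^2$-divergence at most $\sigma^4d^{-3}/0.99$ between them.

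For a blind menu, the choice probability lies in $[0.49,0.51]$ and changes by at most $\sigma^2d^{-3/2}/1.98$. So either kind of blind answer has KL divergence at most $2\sigma^4d^{-3}$.

By the chain rule, the whole transcript has KL divergence at most $2\cdot10^{-4}$. Pinsker's inequality shows that (12) applies, and $\sigma b/5\ge\frac1{200}(d/m)^{1/4}$.

**Part 3.** Take $k=1$ and $\sigma=1/10$, so $b=1/2$. Without blind questions the transcripts have the same law, and (12) gives $1/100$.

**Part 4.** Take $k=1$ and $\sigma=\sqrt\delta/10$. This time give annotators the prior density $q\equiv1$ and the likelihoods $\tilde p_c=q_\tau(c)p_c$. This satisfies (A3), because $|\log q_\tau|\le\sigma^2\le\delta/2$. No answer now depends on $\tau$, and (12) gives $\sqrt\delta/100$. ∎

### C.2 Proof of Proposition 2

Let $x$ be constant, and let $\pi=\nu$ be uniform on $K$ reasons. One model has constant loss $5/8$, and the other has loss $\mathbb 1\{y=1\}$. Consider two cases:

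- In the first, $y$ is a fair sign independent of $c$.
- In the second, $\Pr(y=1\mid c)$ is $3/4$ on a uniformly random half of the reasons and $1/4$ on the rest.

The second model has robust risk $1/2$ in the first case and $3/4$ in the second. A wrong choice costs $1/8$ in either case.

Give the learner its $n$ examples with their reasons, $m$ blind answers, and $m$ informed answers for each of the two labels. These suffice to simulate any adaptive strategy, since pool draws have the same law as blind answers. There are $r=n+3m$ reasons in total.

The labels have the same law in both cases. Given the labels and the instance, the reasons are independent, with atoms at most $3/(2K)$. So some reason repeats with probability at most $r^2/K\le1/2$.

Now average over the random half. Given the labels and no repetition, permutation symmetry makes the reasons a uniformly random tuple of distinct elements in both cases. The two laws are therefore within total variation $1/2$. The learner errs with average probability at least $1/4$, so its average excess risk is at least $1/32$. ∎
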